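# A Direct Proof of Reward Recovery in Multi-Agent Learning from Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multi-agent "Learning from a Learner" (LfL) problem, an observer infers the rewards of agents that are still updating their policies. The main theorem of Caliskan, Chini and Maghsudi (2023) shows that one soft policy improvement reveals an agent's reward, averaged over the opponents' actions, up to a shaping. The existing proof passes to an auxiliary Markov decision process and applies a single-agent theorem, which in turn rests on a lemma about the $Q$-functions of shaped rewards. We prove the full theorem from the definitions, in three equations and with no lemma. The logarithm of the new policy contains the agent's future return, the Kullback-Leibler term contains the same return with the opposite sign, and the two cancel.

## 1. Introduction

"Inverse Reinforcement Learning" (IRL) asks for a reward function that accounts for observed behaviour. When several agents share an environment, such as vehicles adapting to one another on a road, that behaviour need not be optimal or in equilibrium. The observer can then draw information from the way the policies change.

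Jacq et al. (2019) introduced this point of view, under the name LfL, for a single agent performing soft policy iteration. Caliskan et al. (2023) extended it to general-sum Markov games. Their algorithm, MA-LfL, fits a reward model to regression targets computed from consecutive policies. Their main result, Theorem 5.1, says that these targets equal the opponent-averaged reward up to a shaping.

Here we give a simpler proof of that theorem. We write the two terms of the target as expectations over one trajectory of the original game and add them. The theorem and its formula belong to the authors above, and our contribution is the shorter route. We also obtain their first reward error bound as a corollary. Finally, we give an example in which our proof applies although the central intermediate claim of the earlier argument fails.

## 2. Related Work

The closest work is the proof in (Caliskan et al., 2023), together with the proof of Theorem 2 in (Jacq et al., 2019), which it invokes. We know of no other proof of the theorem. Written out in full, the argument has five steps:

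1. Absorb the opponents into an auxiliary Markov decision process (MDP), and identify its soft $Q$-function with the averaged soft $Q$-function of the game.
2. Pass from the definition of the soft $Q$-function to the soft Bellman equation.
3. Show that shaping a reward by a potential $g$ adds $g$ to its soft $Q$-function (Lemma 1 of Jacq et al.). This uses the fact that the Bellman equation determines its solution.
4. Conclude that $\alpha\ln\pi_{\text{new}}$ is the soft $Q$-function of the old policy under a shaped reward, and solve the Bellman equation for that reward.
5. Translate the formula and the shaping back to the game.

Our account of steps 2–4 rests on our recollection of (Jacq et al., 2019) and on the use of its Lemma 1 in (Caliskan et al., 2023). None of our proofs depends on this account.

We keep two ingredients. One is Jacq et al.'s idea of taking the logarithm of the update and using its normalizer as the potential. The other is the one-step time shift that underlies step 2. We need no auxiliary MDP, no $Q$-function of a shaped reward and no uniqueness theorem.

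Our Eq (6) is the standard Gibbs identity, which Haarnoja et al. (2017, Appendix A.1) use to prove soft policy improvement. Potential-based shaping is due to Ng et al. (1999). For a single soft-optimal agent the divergence term vanishes, and the formula becomes the one in (Cao et al., 2021), a relative of the choice-probability inversion of Hotz & Miller (1993). Garg et al. (2021) study the inversion in step 4 as an operator. Other learning rules are treated in (Ramponi et al., 2020), and entropy-regularized zero-sum games at equilibrium in (Liao et al., 2026).

## 3. Problem Setting

We use the setting of Caliskan et al. (2023).

**Definition 3.1.** A *Markov game* with $N$ agents has a state space $\mathcal S$, action spaces $\mathcal A^1,\dots,\mathcal A^N$, a transition kernel $P(\cdot|s,\boldsymbol a)$, real rewards $R^1(s,\boldsymbol a),\dots,R^N(s,\boldsymbol a)$ and a discount factor $0\le\gamma<1$. Here $\boldsymbol a=(a^1,\dots,a^N)$ is the joint action.

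Fix an agent $i$, a policy $\pi^i(\cdot|s)$ for it, and a joint policy $\boldsymbol\pi^{-i}(\cdot|s)$ for its opponents. We write $\boldsymbol a=(\boldsymbol a^{-i},a^i)$ and $\boldsymbol\pi=\boldsymbol\pi^{-i}\pi^i$. If $\mathcal A^i$ is not discrete, the policies of agent $i$ are densities with respect to a fixed measure, and sums over $\mathcal A^i$ are integrals.

**Definition 3.2.** We denote by $\mathbb E_s$ the expectation over the trajectory $(s_t,\boldsymbol a_t)_{t\ge0}$ with $s_0=s$, $\boldsymbol a_t\sim\boldsymbol\pi(\cdot|s_t)$ and $s_{t+1}\sim P(\cdot|s_t,\boldsymbol a_t)$. In $\mathbb E_{s,a^i}$ the first action of agent $i$ is set to $a^i$, and in $\mathbb E_{s,\boldsymbol a}$ the first joint action is set to $\boldsymbol a$. All remaining actions are drawn from $\boldsymbol\pi$.

### 3.1. Entropy-regularized objective

Let $\alpha>0$ be the entropy coefficient. Along a trajectory, put $R^i_t=R^i(s_t,\boldsymbol a_t)$ and $\mathcal H_t=\mathcal H(\pi^i(\cdot|s_t))$, where $\mathcal H(p)=-\mathbb E_{a\sim p}[\ln p(a)]$.

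**Definition 3.3.** The *soft $Q$-function* of agent $i$ is

$$
Q^{\boldsymbol\pi,i}_{\text{soft}}(s,\boldsymbol a)=\mathbb E_{s,\boldsymbol a}\big[R^i_0+F\big],
\qquad\text{where}\quad
F=\sum_{t\ge1}\gamma^t\big(R^i_t+\alpha\mathcal H_t\big).
\tag{1}
$$

We call $F$ the *future return*.

## 4. Multi-agent Soft Policy Iteration

In each round, agent $i$ first evaluates its actions against the current policies of its opponents. This gives

$$
\widetilde Q^{\pi^i}_{\text{soft}}(s,a^i)
=\mathop{\mathbb E}_{\boldsymbol a^{-i}\sim\boldsymbol\pi^{-i}}\big[Q^{\boldsymbol\pi,i}_{\text{soft}}(s,\boldsymbol a^{-i},a^i)\big]
=\mathbb E_{s,a^i}\big[R^i_0+F\big].
\tag{2}
$$

**Definition 4.1.** The *soft policy improvement* $\pi^i_{\text{new}}=\mathrm{SPI}_{\boldsymbol\pi^{-i}}(\pi^i)$ is

$$
\pi^i_{\text{new}}(a^i|s)=\frac{1}{Z(s)}\exp\Big(\frac1\alpha\widetilde Q^{\pi^i}_{\text{soft}}(s,a^i)\Big),
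\tag{3}
$$

where $Z(s)$ is the normalizing constant.

**Definition 4.2.** A *shaping* is a function of the form $sh(s,\boldsymbol a)=g(s)-\gamma\,\mathbb E_{s'\sim P(\cdot|s,\boldsymbol a)}[g(s')]$. The function $g\colon\mathcal S\to\mathbb R$ is its *potential*.

We abbreviate

$$
D(s)=D_{\mathrm{KL}}\big(\pi^i(\cdot|s)\,\big\|\,\pi^i_{\text{new}}(\cdot|s)\big)
=-\mathcal H\big(\pi^i(\cdot|s)\big)-\mathop{\mathbb E}_{a^i\sim\pi^i(\cdot|s)}\big[\ln\pi^i_{\text{new}}(a^i|s)\big].
$$

*Remark 4.3.* Like Caliskan et al., who leave this implicit, we take the quantities involved to be well defined. Precisely, the entropies, $Z(s)$ and $\mathbb E_{s,\boldsymbol a}[D(s_1)]$ are finite, and $\sum_{t\ge0}\gamma^t(|R^i_t|+\alpha|\mathcal H_t|)$ has finite mean under each expectation of Definition 3.2. All of this is automatic when $\mathcal A^i$ is finite and $R^i$ is bounded, since $F$ and $\ln\pi^i_{\text{new}}$ are then bounded.

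## 5. Recovering the Reward from One Improvement

We now state and prove the main theorem.

**Theorem 5.1** (Theorem 5.1 in (Caliskan et al., 2023))**.** *Let $\pi^i_{\text{new}}=\mathrm{SPI}_{\boldsymbol\pi^{-i}}(\pi^i)$. There is a shaping $sh$ such that $\overline{R^i}=R^i+sh$ satisfies, for all $s\in\mathcal S$ and $a^i\in\mathcal A^i$,*

$$
\mathop{\mathbb E}_{\boldsymbol a^{-i}\sim\boldsymbol\pi^{-i}}\Big[\overline{R^i}(s,\boldsymbol a^{-i},a^i)\Big]
=\alpha\ln\pi^i_{\text{new}}(a^i|s)
+\alpha\gamma\mathop{\mathbb E}_{\substack{\boldsymbol a^{-i}\sim\boldsymbol\pi^{-i}\\ s'\sim P(\cdot|s,\boldsymbol a^{-i},a^i)}}\big[D(s')\big].
\tag{4}
$$

*Proof.* Let $sh$ be the shaping with potential $g=-\alpha\ln Z$. By Eq (2), the logarithm of Eq (3) reads

$$
\alpha\ln\pi^i_{\text{new}}(a^i|s)=g(s)+\mathbb E_{s,a^i}\big[R^i_0+F\big].
\tag{5}
$$

Average over $a^i\sim\pi^i(\cdot|s)$ and add $\alpha\mathcal H(\pi^i(\cdot|s))$ to both sides:

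$$
-\alpha D(s)=g(s)+\mathbb E_s\Big[\sum_{t\ge0}\gamma^t\big(R^i_t+\alpha\mathcal H_t\big)\Big].
\tag{6}
$$

Apply this at the next state $s_1$, multiply by $\gamma$ and take $\mathbb E_{s,a^i}$. From time 1 onward the trajectory is a run of $\boldsymbol\pi$ started at $s_1$, so the series becomes $F$:

$$
-\alpha\gamma\,\mathbb E_{s,a^i}\big[D(s_1)\big]=\mathbb E_{s,a^i}\big[\gamma g(s_1)+F\big].
\tag{7}
$$

Subtracting Eq (7) from Eq (5) cancels $F$. Hence the right side of Eq (4) equals $\mathbb E_{s,a^i}[R^i_0+g(s)-\gamma g(s_1)]$, which is its left side. □

*Remark 5.2.* No separate hypothesis on $g$ is needed in infinite spaces. By Eq (6), $g(s_1)$ differs from $-\alpha D(s_1)$ by an integrable term, so Remark 4.3 makes $sh$ real-valued. Since $D\ge0$ and $F$ is integrable, the proof remains valid even if averaging over the opponents makes $\mathbb E_{s,a^i}[D(s_1)]$ infinite. Both sides of Eq (4) are then $+\infty$.

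## 6. Error Bound Analysis

Caliskan et al. prove their first reward error bound by a further appeal to the shaping lemma of Jacq et al. The bound also follows directly from Theorem 5.1.

**Corollary 6.1** (Theorem 6.1 in (Caliskan et al., 2023))**.** *Let $\pi^i_{\text{new}}$ and $\hat\pi^i_{\text{new}}$ be the soft policy improvements of $\pi^i$ against $\boldsymbol\pi^{-i}$ under rewards $R^i$ and $\hat R^i$, with finite targets in Eq (4). Put $\ell=\ln\hat\pi^i_{\text{new}}-\ln\pi^i_{\text{new}}$. If $\sup|\ell|<\delta$, then there is a shaping $sh$ such that, for all $s$ and $a^i$,*

$$
\Big|\mathop{\mathbb E}_{\boldsymbol a^{-i}\sim\boldsymbol\pi^{-i}}\big[(\hat R^i-R^i-sh)(s,\boldsymbol a^{-i},a^i)\big]\Big|<\alpha(1+\gamma)\delta .
$$

*Proof.* Theorem 5.1 gives shapings $sh_1$ for $R^i$ and $sh_2$ for $\hat R^i$. Their difference $sh=sh_1-sh_2$ is a shaping. Subtracting the two instances of Eq (4) shows that the expectation above equals

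$$
\alpha\,\ell(s,a^i)-\alpha\gamma\,\mathbb E_{s,a^i}\big[\ell(s_1,a^i_1)\big].
$$

Its absolute value is at most $\alpha(1+\gamma)\sup|\ell|$. □

## 7. Discussion on Generalization

The earlier argument passes through the claim that $\alpha\ln\pi_{\text{new}}$ is the soft $Q$-function of the old policy under the shaped reward (step 4 in Section 2). The claim is correct for finite action sets and bounded rewards. However, it asserts more than the theorem needs, and our proof does not establish it even implicitly.

**Example 7.1.** Take one agent, $\alpha=1$ and $0<\gamma<1$. The states are $0,1,2,\dots$, the actions are $0$ and $1$, and both actions lead from $s$ to $s+1$. Let

$$
R(s,0)=0,\qquad R(s,1)=\ln\big(\exp(\gamma^{-s})-1\big),
$$

and let $\pi$ always choose action $0$. Then $F=0$, so the soft $Q$-function is $R$. It follows that

$$
g(s)=-\gamma^{-s},\qquad \ln\pi_{\text{new}}(a|s)=R(s,a)-\gamma^{-s},\qquad D(s)=\gamma^{-s}.
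$$

The conditions of Remark 4.3 hold, so our proof applies. The shaping is $g(s)-\gamma g(s+1)=0$, and indeed $\ln\pi_{\text{new}}(a|s)+\gamma D(s+1)=R(s,a)$.

The shaped reward is therefore $R$ itself, and its soft $Q$-function is $R$, which differs from $\ln\pi_{\text{new}}$. Both functions solve the Bellman equation, so the uniqueness used in step 3 fails.

The proof of Theorem 5.1 also never uses independence among the opponents, so $\boldsymbol\pi^{-i}$ may be correlated. The condition $\gamma<1$ serves only to make the series converge. The same proof therefore covers $\gamma=1$ whenever the conditions of Remark 4.3 hold.

## 8. Conclusion

The reward recovery theorem behind MA-LfL follows from a single cancellation: the future return enters the two terms of the target with opposite signs. The earlier proof was not long, but its reduction to an MDP, its shaping lemma and the fixed-point uniqueness behind that lemma can all be dropped. Taking $N=1$ gives the same short proof of the recovery formula of Jacq et al. (2019).
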